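# Convergence and Divergence of the Iterates of Dual Methods for Monotone Generalized Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov's dual extrapolation, and its extension by Anh and Kim to generalized variational inequalities, drive the dual gap of the averaged iterates to zero. We decide whether the iterates themselves converge, for compact convex feasible sets in finite dimension. With a bounded prox-parameter they need not, and neither need their averages. One explicit smooth convex function on the $3\times3$ density matrices makes dual extrapolation and dual averaging diverge from the standard starting point. This holds for all nonsummable step sizes up to $1/L$ and for a class of prox-functions containing the Euclidean one and the von Neumann entropy, so it covers the matrix exponentiated gradient method. Divergence also occurs with linear operators: for the Euclidean method with small steps in $\mathbb R^3$, and, from a suitable starting point, for matrix mirror-prox and optimistic matrix multiplicative weights in a bilinear game. Conversely, for Lipschitz operators, admissible steps and a finite convex term, any regular unbounded growth of the parameter forces convergence. With square-root growth, continuity of the operator suffices.

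## 1. Introduction

Let $C\subset\mathbb R^n$ be compact and convex, let $F:C\to\mathbb R^n$ be continuous and monotone, and let $\varphi:\mathbb R^n\to\mathbb R$ be convex. The generalized variational inequality asks for $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle+\varphi(x)-\varphi(x^*)\ge0,\quad\forall x\in C.\tag{GVI}$$

It includes convex minimization and zero-sum games (see [1, 2]).

Dual methods keep the sum of all past operator values, divide it by a prox-parameter $\beta_k$, and map the result back to $C$. The basic examples are Nesterov's dual extrapolation [3] and dual averaging [4]. On density matrices with the von Neumann entropy and a constant parameter, they become matrix mirror-prox [5] and the matrix exponentiated gradient method [6].

Anh and Kim [7] adapted dual extrapolation to (GVI). They use a constant parameter for Lipschitz operators and $\beta_k$ proportional to $\sqrt{k+1}$ otherwise. Their stated aim includes convergence of the iterates $x^k$ to a solution, but their theorems bound only a dual gap function at the averages $\bar x^k$. When the solution is not unique, this does not show that either sequence has a limit. By contrast, convergence of the primal extragradient method is classical [8].

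Convergence proofs for dual and Bregman methods usually assume a unique or strictly stable solution, or a *reciprocity* condition: the Lyapunov function attached to a solution must tend to zero whenever the iterates approach that solution (see [9–11]). Reciprocity fails for the von Neumann entropy [12], and Pauwels [13] showed that the standard conditions of this kind are tied to polyhedral domains. These facts obstruct a proof but do not produce a divergent sequence. The closest negative result we know is due to Bolte and Pauwels [14], who constructed a special Legendre function for which mirror descent diverges. On the positive side, Orabona [15] recently proved last-iterate convergence of optimistic multiplicative weights, which operates on simplices.

We settle the question for the standard prox-functions. Throughout, *diverge* means *have no limit*.

1. There is a smooth convex function on the $3\times3$ density matrices for which dual extrapolation and dual averaging diverge from $I/3$, together with their averages. The same function works for every prox-function of trace type, every bounded nondecreasing $\beta_k$, and all nonsummable steps up to $1/L$ (Theorem 4.1). This is the main result.
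2. Linearity of $F$ does not help. The Euclidean method with small constant steps can diverge in $\mathbb R^3$ (Theorem 4.3). From a suitable positive definite starting point, matrix mirror-prox and optimistic matrix multiplicative weights [16] diverge in a bilinear game on $4\times4$ density matrices (Theorem 4.6).
3. If $\beta_k\to\infty$ regularly and the steps are admissible, the iterates converge to the solution that minimizes the prox-function (Theorem 3.3). This gives the convergence announced in [7] for the square-root rule, with no Lipschitz condition. For Lipschitz problems and regular parameters, $\beta_k\to\infty$ is necessary and sufficient for convergence on all problems (Corollary 4.2).
4. With a constant parameter $\beta>L$, the Euclidean method converges if $C$ is planar or is defined by finitely many analytic convex inequalities (Theorem 3.5). Hence dimension three in item 2 is the smallest possible.

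To our knowledge, these are the first divergence examples for the Euclidean and von Neumann prox-functions in this setting.

Section 2 fixes the assumptions. Section 3 describes the algorithm and proves the convergence theorems, and Section 4 constructs the divergent examples.

## 2. Preliminaries

Recall that $F$ is monotone if $\langle F(x)-F(y),x-y\rangle\ge0$ on $C$, and $L$-Lipschitz if $\|F(x)-F(y)\|\le L\|x-y\|$ on $C$. We write $a_k\asymp b_k$ when $a_k/b_k$ stays between two positive constants.

**Definition 2.1.** A *prox-function* is a continuous, $1$-strongly convex function $h$ on $C$ with $\min_Ch=0$. We put $\bar h:=\max_Ch$. The *Euclidean* prox-function with center $\bar x\in C$ is $\frac12\|x-\bar x\|^2$.

Our standing assumptions are:

- $(A_1)$ $C$ is nonempty, compact and convex;
- $(A_2)$ $F$ is continuous and monotone on $C$;
- $(A_3)$ $\varphi$ is convex and finite on $\mathbb R^n$.

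Let $\mathrm{Sol}$ be the solution set of (GVI). The dual gap function is

$$g(x):=\max\{\langle F(y),x-y\rangle+\varphi(x)-\varphi(y)\mid y\in C\}.$$

The next lemma is standard (see [1, 2]).

**Lemma 2.2.** *The set $\mathrm{Sol}$ is nonempty, compact and convex. On $C$, the function $g$ is continuous, convex and nonnegative, and it vanishes exactly on $\mathrm{Sol}$.*

We equip the real symmetric matrices with the trace inner product and write

$$\Sigma_m:=\{X\in\mathbb R^{m\times m}\mid X=X^T\succeq0,\ \operatorname{tr}X=1\},\qquad\Gamma(Z):=\frac{e^Z}{\operatorname{tr}e^Z}.$$

The set $\Sigma_m$ of density matrices is a convex body in its affine hull, with interior point $I/m$.

A prox-function on $\Sigma_m$ is of *trace type* if $h(X)=\operatorname{tr}\chi(X)-m\chi(1/m)$, where $\chi\in C[0,1]\cap C^1(0,1]$ and $\chi(t)-t^2/2$ is convex. The choice $\chi(t)=t^2/2$ gives the Euclidean prox-function with center $I/m$. The choice $\chi(t)=t\log t$ gives the von Neumann entropy.

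**Lemma 2.3.** *Let $h$ be of trace type and $\beta>0$. Let $W=\sum_i\mu_i\xi_i\xi_i^T$, with orthonormal $\xi_i$ and $\mu_1>\dots>\mu_m$. Then $\langle W,X\rangle-\beta h(X)$ is maximized over $\Sigma_m$ at $\sum_ip_i\xi_i\xi_i^T$, where $p$ maximizes $\sum_i(\mu_ip_i-\beta\chi(p_i))$ over the probability simplex. Moreover, $p_1\ge\dots\ge p_m$.*

*Proof.* In the basis $(\xi_i)$, Jensen's inequality gives $\operatorname{tr}\chi(X)\ge\sum_i\chi(X_{ii})$. Hence the unique maximizer is diagonal. Exchanging two wrongly ordered diagonal entries would increase the objective. □

## 3. Dual Algorithms

The following scheme contains the methods discussed in the introduction.

**Algorithm 3.1.**

*Initialization.* Choose a prox-function $h$, weights $\lambda_k>0$ and a nondecreasing sequence $\beta_k>0$. The step sizes are $\gamma_k:=\lambda_k/\beta_k$. Put $\bar w^{-1}:=0$.

*Iterations.* For $k=0,1,\dots$, perform three steps.

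*Step 1.* Let $u^k$ be the point attaining

$$\Psi_k:=\max\{\langle\bar w^{k-1},y\rangle-\beta_kh(y)\mid y\in C\}.$$

By strong convexity,

$$D_k(y):=\Psi_k-\langle\bar w^{k-1},y\rangle+\beta_kh(y)\ge\frac{\beta_k}2\|y-u^k\|^2,\quad\forall y\in C.\tag{3.1}$$

*Step 2.* Take a continuous, $1$-strongly convex $V_k$ with $\frac12\|y-u^k\|^2\le V_k(y)\le D_k(y)/\beta_k$ on $C$, and compute

$$x^k:=\arg\min\{\gamma_k\langle F(u^k),y\rangle+\gamma_k\varphi(y)+V_k(y)\mid y\in C\}.$$

*Step 3.* Take $\eta^k\in\partial\varphi(x^k)$ from the optimality condition of Step 2, so that $x^k$ also minimizes $\gamma_k\langle F(u^k)+\eta^k,y\rangle+V_k(y)$ over $C$. Put

$$w^k:=-F(x^k)-\eta^k,\qquad\bar w^k:=\bar w^{k-1}+\lambda_kw^k.$$

*Output.* The iterates are $u^k$ and $x^k$. The averages are $\bar x^k:=\Lambda_k^{-1}\sum_{i\le k}\lambda_ix^i$, where $\Lambda_k:=\sum_{i\le k}\lambda_i$.

We speak of the *Euclidean method* when $h$ is Euclidean and $V_k(y)=\frac12\|y-u^k\|^2$. With $\lambda_k=1$, it gives Algorithms 3.2 and 3.4 of [7]. Those algorithms are stated with an arbitrary subgradient, but their analysis uses the one chosen in Step 3.

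If $h$ is differentiable at $u^k$, its Bregman distance is an admissible $V_k$, as in [3]. The *dual averaging variant* has $\varphi=0$ and replaces Step 2 by $x^k:=u^k$.

The next lemma is the usual estimate for such methods [3, 4, 7]. We keep a term involving $h(u^{k+1})$ that is normally discarded.

**Lemma 3.2.** *Put $\delta_k:=\beta_{k+1}-\beta_k$ and*

$$e_k:=\lambda_k\langle w^k,u^{k+1}-x^k\rangle-D_k(u^{k+1}),\qquad m_k:=\|x^k-u^k\|^2+\|u^{k+1}-x^k\|^2.$$

(i) *For Algorithm 3.1 and its dual averaging variant, and for every $y\in C$,*

$$\Psi_{k+1}=\Psi_k+\lambda_k\langle w^k,x^k\rangle+e_k-\delta_kh(u^{k+1}),\tag{3.2}$$

$$D_{k+1}(y)+\sum_{i\le k}\lambda_i\langle w^i,y-x^i\rangle+\sum_{i\le k}\delta_ih(u^{i+1})=\beta_{k+1}h(y)+\sum_{i\le k}e_i,\tag{3.3}$$

$$\langle w^k,y-x^k\rangle\ge\langle F(y),x^k-y\rangle+\varphi(x^k)-\varphi(y).\tag{3.4}$$

*The right side of (3.4) is nonnegative if $y\in\mathrm{Sol}$.*

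(ii) *For Algorithm 3.1, $\|x^k-u^k\|\le\gamma_k\|F(u^k)+\eta^k\|$ and*

$$e_k\le\lambda_k\|F(x^k)-F(u^k)\|\,\|u^{k+1}-x^k\|-\frac{\beta_k}2m_k.\tag{3.5}$$

*In particular, $e_k\le-\frac12(1-\gamma_kL)\beta_km_k$ if $F$ is $L$-Lipschitz.*

*Proof.* (i) Insert the identity $\langle\bar w^{k-1},u^{k+1}\rangle-\beta_kh(u^{k+1})=\Psi_k-D_k(u^{k+1})$ into the definition of $\Psi_{k+1}$. This gives (3.2). Summing and using $\Psi_0=0$ gives (3.3). Monotonicity and the subgradient inequality give (3.4).

(ii) By Step 3, strong convexity and the two bounds on $V_k$,

$$\lambda_k\langle F(u^k)+\eta^k,y-x^k\rangle+D_k(y)\ge\frac{\beta_k}2\left(\|x^k-u^k\|^2+\|y-x^k\|^2\right).$$

Take $y=u^k$ for the first claim and $y=u^{k+1}$ for (3.5). □

We call the parameters *regular* if $\sum_k\lambda_k=\infty$ and the sequence $d_k:=\delta_k/\lambda_k$ is nonincreasing with limit $0$. For $\lambda_k=1$, this says that $\beta_k$ is concave and $\beta_k=o(k)$. Constant parameters are regular.

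A growing parameter acts like iterative Tikhonov regularization [17] or anchoring [18]. The next theorem shows that it selects the same solution.

**Theorem 3.3.** *Assume $(A_1)$–$(A_3)$. Let the parameters be regular, with $\beta_k\to\infty$. Suppose that either*

(a) *$F$ is $L$-Lipschitz, with $L>0$, and $\sup_k\gamma_kL<1$, or*

(b) *$\gamma_k\to0$ and $\sum_{i\le k}\beta_i\gamma_i^2=O(\beta_k)$.*

*Then the sequences $u^k$, $x^k$ and $\bar x^k$ of Algorithm 3.1 converge to the minimizer $p$ of $h$ on $\mathrm{Sol}$.*

*Proof.* In both cases there are $c>0$ and $\varepsilon_k\ge0$ such that

$$e_k\le\varepsilon_k-c\beta_km_k,\qquad R_k:=\sum_{i\le k}\varepsilon_i=o(\beta_{k+1}).$$

In case (a), take $\varepsilon_k=0$. In case (b), inequality (3.5) allows $c=1/4$ and $\varepsilon_k=\beta_k\gamma_k^2\|F(x^k)-F(u^k)\|^2$. Since $F$ and $\partial\varphi$ are bounded on $C$, Lemma 3.2(ii) gives $x^k-u^k\to0$. Uniform continuity of $F$ then gives the bound on $R_k$.

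Regularity implies $\beta_{k+1}/\Lambda_k\to0$. By (3.3), (3.4) and the convexity of $\varphi$,

$$g(\bar x^k)\le\frac{\beta_{k+1}\bar h+R_k}{\Lambda_k}\longrightarrow0.\tag{3.6}$$

Taking $y=p$ in (3.3), we also obtain

$$D_{k+1}(p)+c\sum_{i\le k}\beta_im_i+\sum_{i\le k}\delta_ih(u^{i+1})\le\beta_{k+1}h(p)+R_k.\tag{3.7}$$

Let $\tilde x^k$ and $\tilde u^k$ be the averages of $x^i$ and of $u^{i+1}$, for $0\le i\le k$, with weights $\delta_i$. Summation by parts gives

$$\sum_{i\le k}\delta_ix^i=\sum_{j<k}(d_j-d_{j+1})\Lambda_j\bar x^j+d_k\Lambda_k\bar x^k.$$

Thus $\tilde x^k$ is a convex combination of $\bar x^0,\dots,\bar x^k$. The weight of each fixed $\bar x^j$ tends to zero, because $\beta_k\to\infty$. Convexity and (3.6) give $g(\tilde x^k)\to0$, so $\operatorname{dist}(\tilde x^k,\mathrm{Sol})\to0$.

By (3.7), $\sum_{i\le k}\beta_im_i=O(\beta_{k+1})$. Since $\delta_i/\beta_i=d_i\gamma_i\to0$, it follows that $\sum_{i\le k}\delta_im_i=o(\beta_{k+1})$. Hence $\tilde u^k-\tilde x^k\to0$, and $\liminf h(\tilde u^k)\ge h(p)$. By Jensen's inequality,

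$$\sum_{i\le k}\delta_ih(u^{i+1})\ge(\beta_{k+1}-\beta_0)h(\tilde u^k)\ge\beta_{k+1}\bigl(h(p)-o(1)\bigr).$$

Now (3.7) yields $D_{k+1}(p)+c\beta_km_k=o(\beta_{k+1})$. Since $\beta_{k+1}/\beta_k\to1$, inequality (3.1) gives $u^k\to p$ and $x^k\to p$. The averages have the same limit. □

**Corollary 3.4.** *Under $(A_1)$–$(A_3)$, the Euclidean method converges to the solution nearest to $\bar x$ in each of the following cases:*

(i) *$\lambda_k=1$ and $\beta_k=\beta\sqrt{k+1}$, for any $\beta>0$;*

(ii) *$F$ is $L$-Lipschitz, $\lambda_k=k+1$ and $\beta_k=2L(k+1)$.*

*In case (ii), moreover, $g(\bar x^k)\le4L\bar h/(k+1)$.*

*Proof.* Apply cases (b) and (a) of Theorem 3.3, respectively. The rate is (3.6) with $R_k=0$. □

Thus convergence can be secured without losing the rate $O(1/k)$. With a constant parameter, the shape of $C$ matters.

**Theorem 3.5.** *Assume $(A_1)$–$(A_3)$, and let $F$ be $L$-Lipschitz. Suppose that $\dim C\le2$, or that $C=\{x\mid q_1(x)\le0,\dots,q_l(x)\le0\}$ with each $q_i$ convex and real analytic on $\mathbb R^n$. Then the iterates of the Euclidean method with $\lambda_k=1$ and $\beta_k=\beta>L$ converge to a solution.*

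*Proof.* Let $p,p'\in C$ be distinct, and put $d:=(p'-p)/2$. We first show that

$$u+d\in C\quad\text{for all }u\in C\text{ sufficiently close to }p.\tag{3.8}$$

Consider an analytic constraint $q_i$. If $q_i(p+d)<0$, continuity suffices. Otherwise $q_i$ vanishes on $[p,p']$, and hence on the whole line through these points. A finite convex function that is constant on one line is constant on every parallel line, so $q_i(u+d)=q_i(u)\le0$.

In the planar case, (3.8) is clear for $u$ on the line through $p$ and $p'$. If $C$ has a point $y$ on a given side of that line, then the triangle $pp'y$ contains a half-disk centered at $p+d$ on that side. This proves (3.8).

By Lemma 3.2, $D_{k+1}(y)\le D_k(y)-\frac12(\beta-L)m_k$ for $y\in\mathrm{Sol}$. Hence $D_k(y)$ converges and $x^k-u^k\to0$. The map $u^k\mapsto x^k$ of Step 2 is continuous and has fixed point set $\mathrm{Sol}$. Therefore every cluster point of $(u^k)$ is a solution.

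Suppose that $p\ne p'$ are cluster points. The point $u^k$ is the projection of $z^k:=\bar x+\bar w^{k-1}/\beta$ onto $C$. As in Opial's argument, convergence of $D_k(p)-D_k(p')$ shows that $\langle z^k,d\rangle$ has a limit $\zeta$. Along a subsequence tending to $p$, (3.8) gives $\langle z^k-u^k,d\rangle\le0$, so $\zeta\le\langle p,d\rangle$. Exchanging $p$ and $p'$ gives $\zeta\ge\langle p',d\rangle$. Hence $\langle p'-p,d\rangle\le0$, a contradiction. □

## 4. Examples of Divergence

In this section $\varphi=0$. For block matrices we use the notation

$$X=\begin{pmatrix}b&a^T\\a&S\end{pmatrix},\qquad Z[A,B]:=\begin{pmatrix}-B&A^T\\A&0\end{pmatrix},$$

so that $\langle Z[A,B],X\rangle=2\langle A,a\rangle-\langle B,b\rangle$.

The matrix examples share one mechanism. The operator does not act on the block $S$, so the dual sum has the form $Z[A,B]$. Both $A$ and $B$ tend to infinity, while the Schur complement $AB^{-1}A^T$ stays of order one. This complement determines the position of the iterate along the solution face, and it keeps turning. Trajectories that escape to infinity without a limiting direction appear in [14, 19]. Here such behavior of the dual sum becomes visible in the bounded primal sequence.

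For the first example, let $C=\Sigma_3$, with $b\in\mathbb R$ and $a\in\mathbb R^2$. Define

$$\kappa(t):=4+\sin\log\log(t+e),\qquad\psi_1(t):=4t,\qquad\psi_2(t):=t\kappa(t),$$

$$f(X):=\frac13\sum_{i=1}^2\int_0^\infty(tb-a_i)_+^3\,e^{-\psi_i(t)}\,dt.\tag{4.1}$$

For $t\ge0$ we have $\psi_i(t)\ge3t$ and $2\le\psi_i'(t)\le6$. The function $\kappa$ is slowly varying in the following sense: $\kappa(t')-\kappa(t)\to0$ when $t\to\infty$ and $t'\asymp t$.

The function $f$ is convex and of class $C^2$. Its minimizers on $\Sigma_3$ form the face $\{b=0\}$. The linear form $X\mapsto tb-a_i$ has squared norm $t^2+\frac12$ and is at most $t+\frac12$ on $\Sigma_3$. Hence, on $\Sigma_3$,

$$\|\nabla^2f\|\le4\int_0^\infty\left(t+\tfrac12\right)\left(t^2+\tfrac12\right)e^{-3t}\,dt=1.$$

So $F:=\nabla f$ is monotone and Lipschitz on $\Sigma_3$, with $L=1$.

**Theorem 4.1.** *Let $C=\Sigma_3$ and $F=\nabla f$, with $f$ given by (4.1). Let $h$ be any prox-function of trace type. Suppose that $(\beta_k)$ is bounded, $\gamma_k\le1$ and $\sum_k\gamma_k=\infty$. Then, for Algorithm 3.1 and for its dual averaging variant, the sequences $u^k$, $x^k$ and $\bar x^k$ diverge. They have the same cluster set, which is a nondegenerate circular arc of solutions.*

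*Proof.* Put $\beta:=\lim\beta_k$, and note that $\sum_k\lambda_k=\infty$. Differentiating (4.1) gives $-F(X)=Z[\alpha(X),2\ell(X)]$, where

$$\alpha_i(X)=\frac12\int_0^\infty(tb-a_i)_+^2e^{-\psi_i(t)}dt,\qquad\ell(X)=\frac12\sum_i\int_0^\infty t\,(tb-a_i)_+^2e^{-\psi_i(t)}dt.$$

Thus $\bar w^{k-1}=Z[A_k,B_k]$, with

$$A_{k+1}=A_k+\lambda_k\alpha(x^k),\qquad B_{k+1}=B_k+2\lambda_k\ell(x^k).$$

Let $a_k,b_k$ be the blocks of $u^k$. Put $v_k:=a_k/b_k$ and $r_k:=A_{k,1}+A_{k,2}$.

*Part 1: the increments.* Suppose that $b_k>0$ and $a_k\ge0$. Then

$$\|x^k-u^k\|\le\|F(u^k)\|\le2b_k^2\int_0^\infty t^2(t+1)e^{-3t}dt\le\frac{b_k^2}2.\tag{4.2}$$

The blocks $a',b'$ of $x^k$ therefore satisfy $b_k/2\le b'\le3b_k/2$. With $v':=a'/b'$, they also satisfy

$$|v_i'-v_{k,i}|\le\frac{(1+v_{k,i})\,b_k^2/2}{b_k/2}=b_k+a_{k,i}\le2.$$

Since $2\le\psi_i'\le6$, we have, with absolute constants,

$$\int_0^\infty(t-v_i')_+^2e^{-\psi_i(t)}dt\asymp e^{-\psi_i(v_{k,i})},\qquad\int_0^\infty|t-v_{k,i}|\,(t-v_i')_+^2e^{-\psi_i(t)}dt=O\bigl(e^{-\psi_i(v_{k,i})}\bigr).$$

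Consequently, for an absolute constant $c$,

$$A_{k+1,i}-A_{k,i}\asymp\lambda_kb_k^2e^{-\psi_i(v_{k,i})},\tag{4.3}$$

$$B_{k+1}-B_k\le2\langle v_k,A_{k+1}-A_k\rangle+c\,(r_{k+1}-r_k).\tag{4.4}$$

These estimates apply to $u^0=I/3$. Hence both entries of $A_k$ are positive for $k\ge1$.

For such $k$, the matrix $Z[A_k,B_k]$ has eigenvalues $\mu_k>0>-\nu_k$, where

$$\mu_k\nu_k=\|A_k\|^2,\qquad B_k=\frac{\|A_k\|^2}{\mu_k}-\mu_k.\tag{4.5}$$

The eigenvectors for $\mu_k$, $0$ and $-\nu_k$ are $(\mu_k,A_k)$, $(0,A_k^\perp)$ and $(-\nu_k,A_k)$. Let $p_{k,1}\ge p_{k,2}\ge p_{k,3}$ be the corresponding eigenvalues of $u^k$, given by Lemma 2.3. Then

$$b_k=\frac{p_{k,1}\mu_k+p_{k,3}\nu_k}{\mu_k+\nu_k},\qquad v_k=\rho_kA_k,\qquad\rho_k:=\frac{p_{k,1}-p_{k,3}}{p_{k,1}\mu_k+p_{k,3}\nu_k}\in\left[0,\frac1{\mu_k}\right].\tag{4.6}$$

In particular $b_k>0$ and $a_k\ge0$, so (4.2)–(4.4) hold for all $k$.

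*Part 2: $\mu_k$ has a positive finite limit.* By (4.4)–(4.6),

$$\frac{\|A_{k+1}\|^2}{\mu_{k+1}}-\mu_{k+1}\le\frac{\|A_{k+1}\|^2}{\mu_k}-\mu_k+c\,(r_{k+1}-r_k).$$

If $\mu_{k+1}<\mu_k$, this and $\|A_{k+1}\|^2\ge r_{k+1}^2/2$ give

$$\frac1{\mu_{k+1}}-\frac1{\mu_k}\le2c\left(\frac1{r_k}-\frac1{r_{k+1}}\right).$$

The same inequality is trivial if $\mu_{k+1}\ge\mu_k$. Thus $1/\mu_k+2c/r_k$ is nonincreasing, and $1/\mu_k$ has a finite limit.

It remains to bound $\mu_k$ from above. By homogeneity, $\langle F(X),X\rangle=3f(X)\ge0$. For Algorithm 3.1 we have $e_k\le0$, so $\lambda_k\langle w^k,x^k\rangle+e_k\le0$. For dual averaging, (3.1) and the descent lemma give

$$\lambda_k\langle w^k,x^k\rangle+e_k\le-\lambda_k\left(\langle F(u^k),u^{k+1}\rangle+\tfrac12\|u^{k+1}-u^k\|^2\right)\le-\lambda_k\bigl(f(u^{k+1})+2f(u^k)\bigr)\le0.$$

In both cases (3.2) gives $\Psi_k\le0$. Testing Step 1 with the projector onto the top eigenvector gives

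$$\mu_k-\beta\bar h\le\Psi_k\le p_{k,1}\mu_k-p_{k,3}\nu_k.$$

Hence $\mu_k\le\beta\bar h$ and $p_{k,3}\nu_k\le\beta\bar h$. In particular, $\mu_k\to\mu\in(0,\infty)$.

*Part 3: the iterates follow the direction of $A_k$.* If $r_k$ were bounded, then (4.5) and (4.6) would bound $v_k$ from above and $b_k$ away from zero. This contradicts (4.3) and $\sum_k\lambda_k=\infty$. Thus $r_k\to\infty$. For large $k$ we obtain

$$\nu_k\asymp r_k^2,\qquad p_{k,3}\to0,\qquad b_k\asymp r_k^{-2},\qquad\rho_k\asymp1,\qquad r_{k+1}-r_k\to0.\tag{4.7}$$

In Lemma 2.3, compare the optimal eigenvalues with $(t,1-t,0)$ and pass to the limit. Every cluster point of $p_{k,1}$ then maximizes $\mu t-\beta\chi(t)-\beta\chi(1-t)$ on $[0,1]$. This function is strictly concave and has derivative $\mu>0$ at $t=\frac12$. Hence $p_{k,1}\to p>\frac12$, and

$$u^k=\begin{pmatrix}0&0\\0&(1-p)I+(2p-1)\dfrac{A_kA_k^T}{\|A_k\|^2}\end{pmatrix}+o(1).\tag{4.8}$$

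By (4.2), the same formula holds for $x^k$.

*Part 4: the direction oscillates.* Put $\theta:=\kappa/(4+\kappa)$. Then $\theta$ ranges over $[\frac37,\frac59]$, and $(1-\theta)\kappa=4\theta$. We claim that

$$z_k:=A_{k,1}-r_k\theta(r_k)=o(r_k).\tag{4.9}$$

By slow variation and $\rho_k\asymp1$,

$$\psi_2\bigl(\rho_k(1-\theta(r_k))r_k\bigr)=4\rho_k\theta(r_k)r_k+o(r_k).$$

Fix $\varepsilon>0$ and let $k$ be large. If $z_k\ge\varepsilon r_k$, monotonicity of $\psi_2$ gives

$$\psi_1(v_{k,1})-\psi_2(v_{k,2})\ge4\varepsilon\rho_kr_k-o(r_k).$$

By (4.3), it follows that $A_{k+1,1}-A_{k,1}\le\frac14(r_{k+1}-r_k)$. In the same way, $z_k\le-\varepsilon r_k$ implies $A_{k+1,1}-A_{k,1}\ge\frac34(r_{k+1}-r_k)$.

The derivative of $r\theta(r)$ is $\theta(r)+o(1)$, which lies in $[\frac14,\frac34]$ for large $r$. Thus $z_k$ moves toward zero whenever $|z_k|\ge\varepsilon r_k$, and always $|z_{k+1}-z_k|\le r_{k+1}-r_k\le1$. Therefore

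$$|z_{k+1}|\le\max\{|z_k|,\ \varepsilon r_k+1\}.$$

This gives $\limsup|z_k|/r_k\le\varepsilon$ and proves (4.9).

Since $r_k\to\infty$ with vanishing increments, the cluster set of $A_{k,1}/r_k$ is $[\frac37,\frac59]$. By (4.8), the cluster set of $u^k$ and of $x^k$ is a nondegenerate circular arc in the face $\{b=0\}$.

*Part 5: the averages.* By (4.3), (4.7) and (4.9), there are $0<c_1<c_2$ such that, for large $j$,

$$e^{c_1r_j}(r_{j+1}-r_j)\le\lambda_j\le e^{c_2r_j}(r_{j+1}-r_j).$$

Put $\varepsilon:=c_1/(4c_2)$. The indices $j\le k$ with $r_j<\varepsilon r_k$ have total weight $O(r_ke^{c_1r_k/4})$. Those with $r_j\ge r_k/2$ have total weight at least $(r_k/2-1)e^{c_1r_k/2}$. So the first group carries a vanishing fraction of $\Lambda_k$.

For the indices with $\varepsilon r_k\le r_j\le r_k$, slow variation, (4.8) and (4.9) give $x^j-x^k\to0$ uniformly. Hence $\bar x^k-x^k\to0$. □

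Take $\chi(t)=t\log t$ and $\beta_k=1$. The theorem then says that the matrix exponentiated gradient method

$$X^{k+1}=\Gamma\bigl(\log X^k-\gamma_k\nabla f(X^k)\bigr),\qquad X^0=I/3,$$

diverges for every nonsummable sequence of steps in $(0,1]$.

Theorems 3.3 and 4.1 together give an exact criterion.

**Corollary 4.2.** *Let the parameters be regular, with $\sup_k\gamma_k<1$. The iterates of the Euclidean method converge for every center and every problem satisfying $(A_1)$–$(A_3)$ with a $1$-Lipschitz operator if and only if $\beta_k\to\infty$. The same criterion holds for the averages.*

We turn to linear operators. Write points of $\mathbb R^3$ as $(a,b,s)$. Put $\epsilon:=1/16$ and $\sigma(\tau):=\sin\log\log(e/\tau)$, and define

$$C:=\overline{\operatorname{conv}}\{(\tau,\tau^2,\epsilon\sigma(\tau))\mid0<\tau\le1\},\qquad F(a,b,s):=(-b,a,0).\tag{4.10}$$

On $C$ we have $a^2\le b\le a\le1$ and $|s|\le\epsilon$. The set $C$ contains $(0,0,\pm\epsilon)$ and projects onto $\{a^2\le b\le a\}$. It therefore has an interior point $\bar x=(\frac12,\frac13,\bar s)$.

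**Theorem 4.3.** *For the data (4.10), run the Euclidean method with center $\bar x$, $\lambda_k=1$ and $\beta_k=\beta$. If $\beta$ is sufficiently large, then $u^k$, $x^k$ and $\bar x^k$ diverge.*

*Proof.* Put $\gamma:=1/\beta\le1$, and write $\bar x+\gamma\bar w^{k-1}=(A_k,-B_k,\bar s)$. Then $A_0=\frac12$, $B_0=-\frac13$, and

$$A_{k+1}=A_k+\gamma\,b(x^k),\qquad B_{k+1}=B_k+\gamma\,a(x^k).$$

The point $u^k$ attains

$$H_k:=\max_C\left\{A_ka-B_kb-\tfrac12(a^2+b^2)-\tfrac12(s-\bar s)^2\right\}=\gamma\Psi_k+\tfrac{13}{72}.\tag{4.11}$$

Since $F$ is skew and $1$-Lipschitz, Lemma 3.2 gives $H_k\le\frac{13}{72}$.

Let $\varrho_k:=\operatorname{dist}(0,F(u^k)+N_C(u^k))$, where $N_C$ is the normal cone. The projection in Step 2 satisfies

$$\|u^k-x^k\|^2\le\gamma\langle F(u^k),u^k-x^k\rangle\le\gamma\varrho_k\|u^k-x^k\|.$$

Testing $H_{k+1}$ at $u^k$ and using skewness, we get

$$\|u^k-x^k\|\le\gamma\varrho_k,\qquad H_{k+1}\ge H_k-\gamma\langle F(u^k),u^k-x^k\rangle\ge H_k-\gamma^2\varrho_k^2.\tag{4.12}$$

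Suppose that $H_k\ge\frac18$. Write $u^k=(a,b,s)$ and omit the index $k$. All constants in the following estimates are absolute. From $\frac18\le Aa-Bb\le2Aa$ we get $a\ge1/(16A)$.

If $A\ge2$, testing (4.11) at the curve point $\tau=2/A$ gives $\frac{13}{72}\ge1-4B/A^2-2\epsilon^2$. Hence $B\ge A^2/8$. Moreover,

$$\tfrac18\le Aa-Bb\le A\sqrt b-Bb\le\frac{A^2}{4B}.\tag{4.13}$$

Thus $B\le2A^2$ and $a\le\sqrt b\le8/A$. The vector $n:=(A-a,-B-b,\bar s-s)$ lies in $N_C(u^k)$, and

$$F(u^k)+\frac a{B+b}\,n=\left(-b+\frac{a(A-a)}{B+b},\ 0,\ \frac{a(\bar s-s)}{B+b}\right)=O(A^{-2}).$$

So $\varrho_k=O(A^{-2})$ and $b=O(A^{-2})$. Both bounds are trivial for $\frac12\le A\le2$.

For small $\gamma$, (4.12) now gives $a(x^k)\ge1/(32A)$ and $b(x^k)=O(A^{-2})$. Since $b(x^k)\ge a(x^k)^2$, it follows that

$$A_{k+1}-A_k\asymp\frac\gamma{A_k^2},\qquad H_k-H_{k+1}\le K\gamma\left(\frac1{A_k}-\frac1{A_{k+1}}\right),$$

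with an absolute constant $K$. If also $2K\gamma\le\frac{13}{72}-\frac18$, induction shows that $H_k\ge\frac18$ for all $k$. Hence $A_k^3\asymp1+\gamma k$, and $\tau_k:=A_k/(2B_k)\asymp(\gamma k)^{-1/3}$ for large $k$.

Write $u^k$ as a convex combination, with weights $\pi_j$, of points in the closure of the curve in (4.10). Let $t_j\in[0,1]$ be their first coordinates. We have

$$A_kt-B_kt^2=\frac{A_k^2}{4B_k}\left(1-(t/\tau_k-1)^2\right).$$

Compare $u^k$ with the curve point $\tau_k$ in (4.11), and use (4.13). This gives

$$\frac18\sum_j\pi_j(t_j/\tau_k-1)^2\le\tau_k^2+2\epsilon^2.$$

The points with $t_j\notin[\tau_k/2,3\tau_k/2]$ therefore have total weight at most $64\epsilon^2+o(1)=\frac14+o(1)$. At all other points, $\sigma(t_j)=\sigma_k+o(1)$, where $\sigma_k:=\sin(\log\log k-\log3)$. Consequently,

$$|s(u^k)-\epsilon\sigma_k|\le\frac\epsilon2+o(1).$$

The same bound holds for $x^k$, by (4.12). It also holds for $\bar x^k$, because $\sigma_k$ differs from its Cesàro means by $o(1)$. As $\sigma_k$ clusters at both $1$ and $-1$, none of the three sequences converges. □

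In the last example the operator is linear and the domain is again a set of density matrices. We need two lemmas. The first is a version of the Lyapunov–Perron argument.

**Lemma 4.4.** *Let $J$ be a linear operator on a Euclidean space, and let $K,\varrho>0$. The following holds for all sufficiently large $j_0$. For $j\ge j_0$, let $r_j$ be a continuous function of vectors $\xi_{j_0},\dots,\xi_j$ of norm at most $\varrho$, with $\|r_j\|\le K(\|\xi_j\|^2+j^{-2/3})$. Then the recursion*

$$\xi_{j+1}=\xi_j+\frac1j(J\xi_j+r_j),\quad j\ge j_0,$$

*has a solution with $\|\xi_j\|\le\varrho$ and $\xi_j\to0$.*

*Proof.* Choose $q\in(0,\frac13]$ such that $J+qI$ has no eigenvalue on the imaginary axis. Substituting $\xi_j=j^{-q}y_j$ gives

$$y_{j+1}=y_j+\frac1j\bigl((J+qI)y_j+\tilde r_j\bigr),$$

where $\tilde r_j=O(j^{-q})$, uniformly when all $y_i$ lie in a fixed bounded set.

Split $J+qI$ into its stable and unstable parts $J_s$ and $J_u$. There are norms on the two subspaces and $c>0$ such that, for large $j$,

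$$\|I+J_s/j\|\le1-c/j,\qquad\|(I+J_u/j)^{-1}\|\le1-c/j.$$

Use the maximum of these norms on the whole space. Let $\mathcal Y$ be the set of sequences $(y_j)_{j\ge j_0}$ in its unit ball. This set is convex and compact in the product topology. For large $j_0$, all $\tilde r_j$ are defined on $\mathcal Y$ and satisfy $\|\tilde r_j\|\le c$. Then the formulas

$$\hat y^s_{j_0}:=0,\qquad\hat y^s_{j+1}:=(I+J_s/j)y_j^s+\tilde r_j^s/j,\qquad\hat y_j^u:=(I+J_u/j)^{-1}(y^u_{j+1}-\tilde r_j^u/j)$$

define a continuous map of $\mathcal Y$ into itself. By the Schauder–Tychonoff theorem it has a fixed point, which gives the required solution. □

From now on all blocks are $2\times2$. For a pair $\zeta=(A,B)$ with $B$ symmetric and positive definite, put

$$P:=AB^{-1},\qquad S(\zeta):=\Gamma(PA^T),\qquad a(\zeta):=S(\zeta)P,\qquad b(\zeta):=P^TS(\zeta)P.$$

**Lemma 4.5.** *As $\varepsilon\to0$, uniformly on compact sets of such pairs, the blocks of $\Gamma(Z[A/\varepsilon,B/\varepsilon^2])$ are*

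$$b=\varepsilon^2\bigl(b(\zeta)+O(\varepsilon^2)\bigr),\qquad a=\varepsilon\bigl(a(\zeta)+O(\varepsilon^2)\bigr),\qquad S=S(\zeta)+O(\varepsilon^2).$$

*Proof.* Put $E:=PA^T$. The quadratic form of $Z[A/\varepsilon,B/\varepsilon^2]$ at $(x,y)$ is

$$-x^TBx/\varepsilon^2+2y^TAx/\varepsilon\le y^TEy.$$

By the minimax principle, two eigenvalues are at most $-\lambda_{\min}(B)/\varepsilon^2$. Their contribution to the exponential is smaller than any power of $\varepsilon$. The other two eigenvalues $\mu_1,\mu_2$ lie in $[0,\|E\|]$.

Let $(x_i,y_i)$ be orthonormal eigenvectors for $\mu_1,\mu_2$. The eigenvalue equations give

$$x_i=\varepsilon(B+\varepsilon^2\mu_iI)^{-1}A^Ty_i=\varepsilon\bigl(P^Ty_i+O(\varepsilon^2)\bigr),\qquad\mu_iy_i=Ey_i+O(\varepsilon^2).$$

The vectors $y_1,y_2$ are orthonormal up to $O(\varepsilon^2)$. Hence $\sum_ie^{\mu_i}y_iy_i^T=e^E+O(\varepsilon^2)$, and the three formulas follow. □

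**Theorem 4.6.** *There is a skew linear operator $F$ on the symmetric $4\times4$ matrices with the following property. For every $\gamma>0$ there is a symmetric matrix $Z_0$ such that, for the iteration*

$$u^k=\Gamma(Z_k),\qquad x^k=\Gamma\bigl(Z_k-\gamma F(u^k)\bigr),\qquad Z_{k+1}=Z_k-\gamma F(x^k),\tag{4.14}$$

*the cluster set of each of $u^k$, $x^k$ and $\bar x^k=\frac1{k+1}\sum_{i\le k}x^i$ is a circle of positive radius.*

*The same holds, with a possibly different $Z_0$, for the optimistic iteration, in which $F(u^k)$ is replaced by $F(x^{k-1})$ and $x^{-1}:=u^0$.*

Iteration (4.14) is Algorithm 3.1 on $\Sigma_4$ with $\lambda_k=1$, $\beta_k=1/\gamma$, the relative entropy centered at $\Gamma(Z_0)$, and its Bregman distance. It is also matrix mirror-prox for the game $\min_{X\in\Sigma_4}\max_{Y\in\Sigma_4}\langle F(Y),X\rangle$ when both players start at $\Gamma(Z_0)$.

*Proof.* We construct an exact spiral for a limiting equation and then find a true orbit that follows it.

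*Part 1: the spiral.* Give a real $2\times2$ matrix $M$ the complex coordinates

$$M^+:=M_{11}+M_{22}+\mathrm i(M_{21}-M_{12}),\qquad M^-:=M_{11}-M_{22}+\mathrm i(M_{12}+M_{21}).$$

Then $\langle M,M'\rangle=\frac12\operatorname{Re}(\overline{M^+}M'^++\overline{M^-}M'^-)$, and $M$ is symmetric exactly when $M^+$ is real. Conjugation by the rotation through $\vartheta$ fixes $M^+$ and multiplies $M^-$ by $e^{2\mathrm i\vartheta}$.

Put $l:=\log443$ and $\omega:=590/3071$. Let $\zeta_*=(A_*,B_*)$, where

$$A_*:=l\begin{pmatrix}2&-1/2\\0&1/4\end{pmatrix},\qquad B_*:=l\begin{pmatrix}2&-1/2\\-1/2&3/16\end{pmatrix}\succ0.$$

Then $P=\begin{pmatrix}1&0\\1&4\end{pmatrix}$ and $PA_*^T=\operatorname{diag}(2l,l)$. The values of $S,a,b$ at $\zeta_*$ are

$$S_*=\frac1{444}\begin{pmatrix}443&0\\0&1\end{pmatrix},\qquad a_*=\frac1{444}\begin{pmatrix}443&0\\1&4\end{pmatrix},\qquad b_*=\frac1{444}\begin{pmatrix}444&4\\4&16\end{pmatrix}.$$

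With $\rho:=3071\,l/1776$, direct multiplication gives

$$\operatorname{Re}\bigl(\overline{a_*^+}A_*^+\bigr)=b_*^+B_*^+=\frac{4025\,l}{1776},\qquad\overline{a_*^-}A_*^-=\rho\left(1-\tfrac32\mathrm i\omega\right),\qquad\overline{b_*^-}B_*^-=\rho(1-3\mathrm i\omega).\tag{4.15}$$

Define a linear map $\mathcal K$ from symmetric to general $2\times2$ matrices by $(\mathcal Kb)^\pm:=c_\pm b^\pm$, where

$$c_+:=\frac{A_*^+}{3b_*^+},\qquad c_-:=\left(\tfrac13+\mathrm i\omega\right)\frac{A_*^-}{b_*^-}.$$

Its adjoint is given by $(\mathcal K^*a)^+=\operatorname{Re}(\bar c_+a^+)$ and $(\mathcal K^*a)^-=\bar c_-a^-$. We set

$$F(X):=-Z[\mathcal Kb,\,2\mathcal K^*a].$$

Then $\langle F(X),X\rangle=0$ for all $X$, so $F$ is skew.

Put $G(\zeta):=(\mathcal Kb(\zeta),2\mathcal K^*a(\zeta))$. Let $N$ be the linear map that multiplies the coordinates $(A^+,A^-,B^+,B^-)$ by $\frac13$, $\frac13+\mathrm i\omega$, $\frac23$ and $\frac23+\mathrm i\omega$, respectively. We have

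$$G(\zeta_*)=N\zeta_*.\tag{4.16}$$

The first two coordinates agree by the choice of $c_\pm$. The last two agree by (4.15) and the identity

$$2\left(\tfrac13-\mathrm i\omega\right)\left(1+\tfrac32\mathrm i\omega\right)=\left(\tfrac23+\mathrm i\omega\right)(1-3\mathrm i\omega).$$

*Part 2: a true orbit.* The map $t^N:=\exp(N\log t)$ multiplies $A$ by $t^{1/3}$ and $B$ by $t^{2/3}$, and conjugates both by the rotation through $\frac\omega2\log t$. Both $\Gamma$ and $F$ commute with simultaneous conjugation of all blocks by a rotation.

Choose $\varrho>0$ such that $B\succ0$ whenever $\|\zeta-\zeta_*\|\le2\varrho$. On this ball, Lemma 4.5 with $\varepsilon=(\gamma j)^{-1/3}$ gives, uniformly,

$$-\gamma F\bigl(\Gamma(Z[(\gamma j)^N\zeta])\bigr)=\frac1j\,Z\bigl[(\gamma j)^N\bigl(G(\zeta)+O(j^{-2/3})\bigr)\bigr].\tag{4.17}$$

Let $j_0$ be large and write $j=j_0+k$. Given any sequence $\zeta_j=\zeta_*+\xi_j$ with $\|\xi_j\|\le\varrho$, put $Z_k:=Z[(\gamma j)^N\zeta_j]$. Define $u^k$ and $x^k$ by the first two formulas of (4.14). By (4.17),

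$$x^k=\Gamma\bigl(Z[(\gamma j)^N\zeta_j']\bigr),\qquad\zeta_j'=\zeta_j+O(1/j).$$

For the optimistic iteration the same formula follows by induction on $k$. Indeed, $G$ is bounded on the ball of radius $2\varrho$, and the maps $(1-1/j)^N$ are bounded.

By (4.17) again, the remaining equation $Z_{k+1}=Z_k-\gamma F(x^k)$ takes the form

$$\zeta_{j+1}=(1+1/j)^{-N}\left(\zeta_j+\frac1j\bigl(G(\zeta_j')+O(j^{-2/3})\bigr)\right)=\zeta_j+\frac1j\bigl(G(\zeta_j)-N\zeta_j+O(j^{-2/3})\bigr).$$

The error terms depend continuously on $\zeta_{j_0},\dots,\zeta_j$, and their constants do not depend on $j_0$. Since $G$ is smooth and (4.16) holds, Lemma 4.4 applies with $J:=G'(\zeta_*)-N$. We obtain an orbit of the algorithm with $\zeta_j\to\zeta_*$.

Along this orbit, Lemma 4.5 shows that the blocks $a$ and $b$ of $u^k$ and $x^k$ tend to zero. The block $S$ satisfies

$$S^+\to1,\qquad S^-=\frac{221}{222}(\gamma k)^{\mathrm i\omega}+o(1).$$

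For $\bar x^k$, the main term of $S^-$ is divided by $1+\mathrm i\omega$. Since $\omega\ne0$, each cluster set is a circle of positive radius. □

The starting point in Theorem 4.6 depends on $\gamma$, and we do not claim that it is generic. In Theorems 4.1 and 4.3 the starting point is fixed in advance.
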